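# A Short Proof of Consistency and Excess Risk for Linear Discriminant Analysis with Gradient Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis with gradient optimization (LDA-GO), due to Shen and Dong, fits a factored precision matrix under a cross-entropy or Gaussian likelihood loss. Its main guarantee is that the fitted classifier attains the Bayes error, with excess risk $\mathcal O_P(pd/n)$ in dimension $p$ and rank $d$. We derive both claims from one finite-sample inequality. For cross-entropy, the proof uses convexity, two moment calculations at a fixed parameter, and a Gaussian integral. It needs no Hessian, uniform convergence, or M-estimation theory, and it improves the rate to $p/n$. For the Gaussian likelihood, a scalar inequality and a textbook singular value bound give $pd/n$. The constants are free of the dimension, and the class means may be estimated.

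## 1 Introduction

Linear discriminant analysis (Fisher, 1936) classifies by comparing affine scores built from class means, class priors, and a precision matrix. Shen and Dong (2025) write this matrix as $LL^\top+\sigma^2I$ with $L\in\mathbb R^{p\times d}$ and choose $L$ to minimize a loss. Their main statistical result has two parts: Bayes consistency (their Theorem 3) and an excess risk of $\mathcal O_P(pd/n)$ (their Theorem 4).

Their argument proceeds by estimating the precision matrix. It invokes a uniform law of large numbers, an argmin theorem, a positive definite Hessian, the asymptotics of M-estimators, and twice differentiability of the classification error. It treats only cross-entropy. It also has a gap: that loss is constant in the direction $vv^\top$ whenever $v$ is orthogonal to the differences of the class means. With $K\le p$ classes, the Hessian is therefore singular.

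Our key observation is that convexity can replace these steps. Add a small independent noise to the fitted scores. The perturbed estimator has a bounded density given the data, so Fubini's theorem transfers to it any exponential moment bound that holds at fixed parameters. Convexity of the loss then removes the noise. All we use about the estimator is that its loss is no larger than that of the true precision matrix.

We begin with the setting and related work, then introduce the parametrization and state the results. Three small examples explain the hypotheses. The proofs are in the appendix.

## 2 Background

### 2.1 LDA-GO

Let $(x_i,y_i)_{i=1}^n$, $n>K$, be independent copies of $(X,Y)$, where $\mathbb P(Y=k)=\pi_k>0$ and $X\mid Y=k\sim\mathcal N(\mu_k,\Sigma_0)$ with $\Sigma_0\succ0$. Put $\Omega_0=\Sigma_0^{-1}$. Let $\hat\mu_k$ and $\hat\pi_k>0$ be any estimators, possibly computed from the same sample. Writing $\wedge$ for the minimum, their error is

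$$\varepsilon=1\wedge\max_k\big(\|\Sigma_0^{-1/2}(\hat\mu_k-\mu_k)\|+|\hat\pi_k-\pi_k|\big).$$

A symmetric matrix $\Omega$ defines the classifier that maximizes

$$\delta_k(x)=x^\top\Omega\hat\mu_k-\tfrac12\hat\mu_k^\top\Omega\hat\mu_k+\log\hat\pi_k .$$

Its excess risk $\mathcal E(\Omega)\in[0,1]$ is its error probability on a new observation, given the sample, minus the Bayes error. The cross-entropy (CE) and negative log-likelihood (NLL) losses are

$$\mathcal L_{\rm CE}(\Omega)=-\frac1n\sum_i\log\operatorname{softmax}_{y_i}(\delta(x_i)),\qquad
\mathcal L_{\rm NLL}(\Omega)=\tfrac12\operatorname{tr}(\hat\Sigma\Omega)-\tfrac12\log\det\Omega .$$

Here $\hat\Sigma$ is $\sum_i(x_i-\hat\mu_{y_i})(x_i-\hat\mu_{y_i})^\top$ divided by $n$ or $n-K$, and $\mathcal L_{\rm NLL}=\infty$ unless $\Omega\succ0$.

As in Shen and Dong's theorems, $\sigma^2\ge0$ is fixed, and the *LDA-GO estimator* is a global minimizer of either loss over the matrices $LL^\top+\sigma^2I$. All estimators are assumed measurable.

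### 2.2 Related Methods

**Convex M-estimation.** Hjort and Pollard (1993) shorten the classical theory by combining a quadratic expansion with uniform convergence of convex functions. Applied to the scores, this is the simplest earlier route we know, but it is asymptotic with $p$ fixed. We borrow their device of shrinking an estimator toward the truth.

**Finite-sample logistic regression.** For two classes, Chardon, Lerasle and Mourtada (2024) obtain sharp bounds from gradient deviations and lower bounds on empirical Hessians. Buna, Liu and Rebeschini (2026) treat binary Gaussian mixtures by localization and peeling. We avoid these tools, at the price of a crude dependence on signal strength.

**Information inequalities.** Bounding estimation error through the Hellinger affinity is standard; see Zhang (2006). Integrating against a weight concentrated near the truth is the localization of Catoni (2007). Smoothing a parameter by noise appears in Audibert and Catoni (2011) and Oliveira (2016). Lemma 1 below combines these ideas with convexity.

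**Discriminant analysis and precision estimation.** Lemma 2 is a margin argument in the style of Audibert and Tsybakov (2007). Related quadratic bounds for LDA appear in Cai and Zhang (2019) and Bing, Li and Wegkamp (2024). Our NLL argument is a low-rank version of the comparison used by Rothman et al. (2008).

## 3 Method

Throughout, $A\lesssim B$ means $A\le CB$, where $C$ depends only on $K$, the priors, and the Mahalanobis distances $\Delta_{jk}=\|\Sigma_0^{-1/2}(\mu_j-\mu_k)\|$. In particular, $C$ does not depend on $n$, $p$, $d$ or $\sigma^2$.

### 3.1 Whitening

Apply $x\mapsto\Sigma_0^{-1/2}(x-\mu_K)$ to the data and all means, and replace $\Omega$ by $\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$. This preserves the differences $\delta_j-\delta_k$, hence the classifier and the CE loss. It also preserves $\varepsilon$ and $\operatorname{rank}(\Omega-\Omega_0)$, and it shifts the NLL loss by a constant. In these coordinates $\Sigma_0=I$, $\mu_K=0$ and $\|\mu_k\|\lesssim1$.

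### 3.2 Score Parametrization

After whitening, the Bayes scores are $s_k(x)=\mu_k^\top x-\frac12\|\mu_k\|^2+\log\pi_k$, and the true posterior is $P=\operatorname{softmax}(s)$. Up to a function common to all classes, any affine scores can be written as $s+u$, where

$$u_k(x)=\alpha_k^\top x+\beta_k\quad(k<K),\qquad u_K=0 .$$

We identify $u$ with its coefficient vector in $\mathbb R^D$, $D=(K-1)(p+1)$. For fixed $u$ and conditionally on any class, the variables $s_k(X)$ and $u_k(X)$ are jointly Gaussian, with

$$\mathbb E[s_k(X)^2\mid Y]\lesssim1,\qquad \mathbb E[u_k(X)^2\mid Y]\lesssim\|u\|^2. \tag{1}$$

Let $u_\Omega$ represent the scores $\delta$ of $\Omega$, so that its $k$th component is $(\delta_k-s_k)-(\delta_K-s_K)$. Then

$$\|u_\Omega\|\wedge1\lesssim(\|\Omega-I\|_F\wedge1)+\varepsilon. \tag{2}$$

This is trivial if $\|\Omega-I\|_F>1$ or $\varepsilon>\min_k\pi_k/2$. Otherwise, each of $\Omega\hat\mu_k-\mu_k$, $\hat\mu_k^\top\Omega\hat\mu_k-\|\mu_k\|^2$ and $\log(\hat\pi_k/\pi_k)$ has norm $\lesssim\|\Omega-I\|_F+\varepsilon$.

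## 4 Theoretical Analysis

The first lemma passes from fixed parameters to estimated ones.

**Lemma 1 (Convex Comparison).** *Let $F:\mathbb R^D\to\mathbb R$ be a random convex function with $F(0)=0$, and let $0<a\le1\le b$. Suppose that for every fixed $u$ with $\|u\|\le2$,*

$$\mathbb Ee^{-F(u)/2}\le e^{-an\|u\|^2},\qquad \mathbb Ee^{F(u)}\le e^{bn\|u\|^2}. \tag{3}$$

*Then any random vectors $\hat u,\tilde u$ with $F(\hat u)\le F(\tilde u)$ satisfy*

$$\mathbb E[\|\hat u\|^2\wedge1]\le C_{a,b}\Big(\frac Dn+\mathbb E[\|\tilde u\|^2\wedge1]\Big),$$

*where $C_{a,b}$ depends only on $a$ and $b$.*

Both vectors may depend on $F$ in any way, which is why estimated means and priors cause no extra work. The second lemma passes from scores to classification error.

**Lemma 2 (Quadratic Risk).** *The classifier with scores $s+u$ has excess risk $\lesssim\|u\|^2\wedge1$.*

These lead to the main inequality.

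**Theorem 1 (Finite-Sample Bound).** *Let $\hat\Omega$ be any symmetric estimator with $\mathcal L(\hat\Omega)\le\mathcal L(\Omega_0)$.*

*(i) If $\mathcal L=\mathcal L_{\rm CE}$, then $\mathbb E\,\mathcal E(\hat\Omega)\lesssim p/n+\mathbb E\varepsilon^2$.*

*(ii) If $\mathcal L=\mathcal L_{\rm NLL}$ and $\operatorname{rank}(\hat\Omega-\Omega_0)\le2d$ with $d\ge1$, then $\mathbb E\,\mathcal E(\hat\Omega)\lesssim d\,(p/n+\mathbb E\varepsilon^2)$.*

Shen and Dong's two guarantees follow.

**Theorem 2 (Consistency and Excess Risk).** *Suppose $\Omega_0-\sigma^2I$ is positive semi-definite of rank at most $d$. Let $\hat\Omega$ be the LDA-GO estimator for either loss. The choice of loss may depend on the data.*

*(i) If the distribution is fixed and $\hat\mu_k,\hat\pi_k$ are consistent, then the classification error converges to the Bayes error in mean and in probability.*

*(ii) If the means are known or are sample means, and the priors are known or are sample frequencies, then $\mathbb E\,\mathcal E(\hat\Omega)\lesssim pd/n$. In particular, $\mathcal E(\hat\Omega)=\mathcal O_P(pd/n)$.*

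Part (i) with $d=p$ is their Theorem 3, and part (ii) with known means is their Theorem 4. We have made explicit two conventions of their proofs. First, $\Omega_0$ is feasible, which requires $\Omega_0\succeq\sigma^2I$; this inequality is automatic on their CE path, where $\sigma^2=0$. Second, the rate needs accurate priors; their proof uses the true ones. Section 5 shows that neither convention can be dropped.

## 5 Examples

**Feasibility.** Take $p=d=1$, $\Sigma_0=1$, known means $\pm1$, known priors $(2/3,1/3)$, and $\sigma^2=2$. The precision $\omega$ gives the decision threshold $-(\log2)/(2\omega)$. The Bayes rule has $\omega=1$, while every feasible rule has $\omega\ge2$. Consistency therefore fails for both losses.

**Priors.** Keep these means and this variance, but take equal priors, $\sigma^2=0$ and the NLL loss, so that $\hat\omega=1/\hat\Sigma\to1$. The consistent choice $\hat\pi_1=1-\hat\pi_2=\frac12+\frac14n^{-1/4}$ moves the threshold by order $n^{-1/4}$. The excess risk is then of order $n^{-1/2}$.

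**Local minima.** Shen and Dong's Theorem 2 asserts that local minima in $L$ are global once $d$ is at least the rank of a minimizer over the cone. We do not use it, and it can fail for CE.

Take $p=2$, $d=1$ and $\sigma^2=0$, with sample means and frequencies. Let class 1 consist of $(3,\pm1)$ and $(-1,\pm1)$, and class 2 of their negatives. For $L=(v,w)^\top$,

$$\mathcal L_{\rm CE}=\log2-v^2+\frac14\sum_{x\in\text{class }1}\log\cosh\big(v\,L^\top x\big).$$

Since $\log\cosh t\ge t^2/3$ for small $t$, the loss near $L=(0,2)^\top$ is at least $\log2+v^2(w^2/3-1)\ge\log2$. This point is thus a local minimum. It is not global, because at $(v,0)^\top$ the loss is at most $\log2-v^2+5v^4/2$.

The rank condition nevertheless holds. The loss is a convex function of $\Omega e_1$, is even in the second coordinate, and tends to infinity along the first axis. A positive multiple of $e_1e_1^\top$ therefore minimizes it over the cone.

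## 6 Conclusion

Consistency and the excess risk bound for LDA-GO both follow from comparing the fitted loss with the loss at the true precision matrix. The comparison requires neither a unique minimizer nor a compact parameter set, and it holds at finite sample size. Natural next steps are to sharpen the dependence on class separation, and to analyze the actual gradient iterates with a data-driven $\sigma^2$.

---

## APPENDIX

## A Proofs

### A.1 Proof of Lemma 1

We may assume $D\le n$. Let $V$ be uniform on $[-n^{-1/2},n^{-1/2}]^D$ and independent of everything else, so that $\mathbb EV=0$ and $\|V\|^2\le D/n\le1$. Let $w$ be any random vector that is independent of $V$, may depend on $F$, and satisfies $\|w\|\le1$.

*Adding noise.* Let $0<\lambda\le1$, and let $G$ be a random continuous function with $\mathbb Ee^{G(u)}\le1$ for each fixed $\|u\|\le2$. Given $(G,w)$, the point $w+V$ lies in the ball of radius 2 and has density at most $(n/4)^{D/2}$. By Fubini's theorem,

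$$\mathbb Ee^{G(w+V)-\lambda n\|w+V\|^2}\le(n/4)^{D/2}\int_{\mathbb R^D}e^{-\lambda n\|u\|^2}\,du\le\lambda^{-D/2}.$$

Jensen's inequality gives

$$\mathbb EG(w+V)\le\lambda n\,\mathbb E\|w+V\|^2+\tfrac D2\log(1/\lambda). \tag{4}$$

The same density bound shows that $F(w+V)$ is integrable, since $|F|\le e^F+2e^{-F/2}$.

*Removing noise.* Take $G(u)=F(u)-bn\|u\|^2$ and $\lambda=1$ in (4). Since $F$ is convex and $V$ is centered,

$$\mathbb EF(w)\le\mathbb EF(w+V)\le(b+1)\big(n\,\mathbb E\|w\|^2+D\big). \tag{5}$$

Next take $G(u)=an\|u\|^2-F(u)/2$ and $\lambda=a/2$, with $w/2$ in place of $w$. This gives

$$an\,\mathbb E\|w/2+V\|^2\le\mathbb EF(w/2+V)+D\log(2/a).$$

The left side is at least $an\,\mathbb E\|w\|^2/4$. On the right, $2F(w/2+V)\le F(w)+F(2V)$ by convexity, and $\mathbb EF(2V)\le4bD$ by (3) and Jensen's inequality. Hence

$$\tfrac a2\,n\,\mathbb E\|w\|^2\le\mathbb EF(w)+\big(4b+2\log(2/a)\big)D. \tag{6}$$

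*Comparison.* Put

$$t=\frac{\mathbf 1\{\|\tilde u\|\le1\}}{\max(1,\|\hat u\|)},\qquad w=t\hat u,\qquad w'=\tilde u\,\mathbf 1\{\|\tilde u\|\le1,\ F(\tilde u)\ge0\}.$$

Both $w$ and $w'$ lie in the unit ball, and $F(w)\le tF(\hat u)\le tF(\tilde u)\le F(w')$. Applying (6) to $w$ and (5) to $w'$ bounds $\mathbb E\|w\|^2$ by a multiple of $D/n+\mathbb E\|w'\|^2$, the multiple depending only on $a$ and $b$. The lemma follows because

$$\|\hat u\|^2\wedge1\le\|w\|^2+\mathbf 1\{\|\tilde u\|>1\},\qquad \|w'\|^2+\mathbf 1\{\|\tilde u\|>1\}\le\|\tilde u\|^2\wedge1 .\qquad\blacksquare$$

### A.2 Proof of Lemma 2

The excess risk is at most 1, so we may assume $\|u\|$ is smaller than a suitable constant. If at $x$ the Bayes rule picks $j$ and the scores $s+u$ pick $k$, the conditional excess error is

$$0\le P_j-P_k=P_j\big(1-e^{-(s_j-s_k)}\big)\le s_j-s_k\le u_k-u_j .$$

It therefore suffices to show $\mathbb E\big[|S|\mathbf 1\{|S|\le|U|\}\big]\lesssim\|u\|^2$ for each pair $j,k$, conditionally on each class, where $S=(s_j-s_k)(X)$ and $U=(u_k-u_j)(X)$.

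If $\mu_j=\mu_k$, then $S$ is the constant $\log(\pi_j/\pi_k)$. The expectation is then zero or at most $\mathbb EU^2/|S|\lesssim\|u\|^2$.

Otherwise $S$ is Gaussian with density at most $1/\Delta_{jk}$. Write $U=\rho S+W$ with $W$ independent of $S$. By (1), $|\rho|\lesssim\|u\|$ and $\mathbb EW^2\lesssim\|u\|^2$. For small $\|u\|$ we have $|\rho|\le1/2$, so $|S|\le|U|$ forces $|S|\le2|W|$. Integrating over $S$ first bounds the expectation by $4\,\mathbb EW^2/\Delta_{jk}\lesssim\|u\|^2$. $\blacksquare$

### A.3 Proof of Theorem 1

We work in the whitened coordinates, where $\Omega_0=I$.

*Cross-entropy.* Let $Q=\operatorname{softmax}(s+u)$ and

$$F(u)=\sum_{i=1}^n\log\frac{P_{y_i}(x_i)}{Q_{y_i}(x_i)}.$$

Then $F(0)=0$, and $F$ is convex because log-sum-exp is convex. The hypothesis says that $F(u_{\hat\Omega})\le F(u_I)$. Once (3) is checked, Lemma 2, Lemma 1 and (2) give

$$\mathbb E\,\mathcal E(\hat\Omega)\lesssim\mathbb E[\|u_{\hat\Omega}\|^2\wedge1]\lesssim D/n+\mathbb E[\|u_I\|^2\wedge1]\lesssim p/n+\mathbb E\varepsilon^2 .$$

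To check (3), fix $\|u\|\le2$ and evaluate all functions at $X$. By independence,

$$\mathbb Ee^{F(u)}=\Big(\mathbb E\sum_k\frac{P_k^2}{Q_k}\Big)^n,\qquad \mathbb Ee^{-F(u)/2}=\Big(1-\frac h2\Big)^n,\qquad h=\mathbb E\sum_k\big(\sqrt{P_k}-\sqrt{Q_k}\big)^2 .$$

Since $P_k/Q_k=\sum_jP_je^{u_j-u_k}$, symmetrizing in $j$ and $k$ gives

$$\sum_k\frac{P_k^2}{Q_k}=\sum_{j,k}P_jP_k\cosh(u_j-u_k)\le1+\sum_{j,k}\big(\cosh(u_j-u_k)-1\big).$$

Every Gaussian $U$ satisfies $\mathbb E\cosh U\le e^{\mathbb EU^2/2}$. By (1), the last display thus has expectation at most $1+b\|u\|^2$ with $b\lesssim1$. This is the second bound in (3).

For the first bound we need $\|u\|^2\lesssim h$. In class $K$ the vector $X$ is standard normal, so $\|\alpha_k\|+|\beta_k|\lesssim\mathbb E|u_k|$. Also $u_k=\log(Q_k/P_k)-\log(Q_K/P_K)$. Apply $|\log x-\log y|\le|x-y|/(x\wedge y)$ to $\sqrt{P_k}$ and $\sqrt{Q_k}$, and then the Cauchy–Schwarz inequality:

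$$\|u\|\lesssim\mathbb E\sum_k\Big|\log\frac{Q_k}{P_k}\Big|\le2\sqrt h\,\Big(\mathbb E\sum_k\Big[\frac1{P_k}+\frac1{Q_k}\Big]\Big)^{1/2}\lesssim\sqrt h .$$

The last step follows from (1), because within each class $1/P_k=\sum_je^{s_j-s_k}$ and $1/Q_k=\sum_je^{s_j+u_j-s_k-u_k}$ are sums of exponentials of Gaussians with bounded second moments. This proves (i).

*Negative log-likelihood.* We may assume $n\ge\max(p,2K)$, since otherwise the claim is trivial. Put $A=(\hat\Omega-I)/\max(1,\|\hat\Omega-I\|_F)$. This matrix has rank at most $2d$ and eigenvalues in $(-1,1]$. Concavity of $\log\det$ gives $\mathcal L(I+A)\le\mathcal L(I)$. Since $\log(1+t)\le t-t^2/4$ on $(-1,1]$,

$$\operatorname{tr}(\hat\Sigma A)\le\log\det(I+A)\le\operatorname{tr}A-\tfrac14\|A\|_F^2 .$$

Thus $\|A\|_F^2\le4\operatorname{tr}\big((I-\hat\Sigma)A\big)\le4\sqrt{2d}\,\|\hat\Sigma-I\|_{\rm op}\|A\|_F$, and so

$$\|\hat\Omega-I\|_F^2\wedge1\le32d\,\big(\|\hat\Sigma-I\|_{\rm op}^2\wedge1\big). \tag{7}$$

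Let $Z$ be the $n\times p$ standard Gaussian matrix with rows $(x_i-\mu_{y_i})^\top$. We quote one standard fact (Vershynin, 2012, Corollary 5.35): for every $t\ge0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt p+t$ of $\sqrt n$. Hence the largest distance $\xi$ from 1 to a singular value of $Z/\sqrt n$ satisfies $\mathbb E\xi^2\lesssim p/n$.

When $\varepsilon<1$, replacing each $\mu_k$ by $\hat\mu_k$ changes $Z/\sqrt n$ by at most $\varepsilon$ in operator norm. For either divisor in $\hat\Sigma$, it follows that

$$\|\hat\Sigma-I\|_{\rm op}\wedge1\lesssim\xi+\varepsilon+1/n .$$

Together with (7), (2) and Lemma 2, this proves (ii). $\blacksquare$

### A.4 Proof of Theorem 2

By hypothesis, $\Omega_0=L_0L_0^\top+\sigma^2I$ for some $L_0\in\mathbb R^{p\times d}$. So $\mathcal L(\hat\Omega)\le\mathcal L(\Omega_0)$, and $\hat\Omega-\Omega_0=\hat L\hat L^\top-L_0L_0^\top$ has rank at most $2d$. Theorem 1 gives

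$$\mathbb E\,\mathcal E(\hat\Omega)\lesssim d\,(p/n+\mathbb E\varepsilon^2).$$

If the loss is chosen from the data, apply each part of Theorem 1 to the estimator that equals $\hat\Omega$ when that loss is chosen and $\Omega_0$ otherwise, and add the two bounds.

*Consistency.* Here $\varepsilon\le1$ and $\varepsilon\to0$ in probability, so $\mathbb E\varepsilon^2\to0$.

*Rate.* Let $n_k$ be the size of class $k$. An empty class has probability $\lesssim1/n$, and on that event the estimators may be defined arbitrarily. Sample frequencies have variance at most $1/n$. Given $n_k\ge1$, the whitened sample mean has mean squared error $p/n_k\le2p/(n_k+1)$, and $\mathbb E[1/(n_k+1)]\le1/(n\pi_k)$. Hence $\mathbb E\varepsilon^2\lesssim p/n$, which gives the bound in expectation. Markov's inequality gives the $\mathcal O_P$ statement. $\blacksquare$
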